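# Transactions That Wait: A Simple Proof of the User–Scheduler Risk Impossibility

Claude

*Autonomous unpublished manuscript*

## Abstract

On a parallel blockchain, a transaction may declare objects that it never uses. Wadhwa, Yaish, Zhang and Nayak showed that, for schedules with two conflicting contingent transactions, a scheduler with limited compute cannot always prevent both overpayment and lost revenue, unless fees are independent of the objects used. We prove this with a single conditional program and no argument about computation. Prices may depend arbitrarily on the state and the block's declarations, and the scheduler may use unlimited compute to reorder the block.

The same program handles deterministic schedulers that may discard transactions but learn about code only by running it. To remove both risks, they must pre-execute every scheduled transaction whose price depends on its objects. We also shorten the proof that deciding object usage is P-complete, for virtual machines polynomially equivalent to Turing machines.

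## 1 Introduction

Blockchains can run transactions in parallel by reserving in advance the objects that each one declares. A transaction that branches on the state may leave part of its reservation unused. Charging for that part creates *user risk*, and refunding it creates *scheduler risk*.

The main theorem of Wadhwa et al. [5, Theorem 1] concerns a scheduler whose compute is capped by the block limit $G$, and a schedule with two conflicting contingent transactions. It states that both risks can vanish on all inputs only if the fee is independent of the objects used.

Their proof has two parts. The first observes that zero risk equates the price of the used objects with the price of the declared ones. This says nothing about an execution that uses everything it declared, so a scheduler might try to arrange only such executions. The second part argues that usage cannot be predicted without execution, and that execution exceeds the budget. This raises a question: *does the impossibility need any argument about computation?*

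**Transactions That Wait.** It does not. We keep the block's declarations and make every transaction wait for some object to change before it uses its whole reservation. None of them changes anything. Each therefore uses a subset of our choosing, in every order, and foreseeing this does not help the scheduler.

**Contributions.** We prove the following in the model of Section 3.

1. If prices are determined by the state and the declarations, and both risks can be removed whatever code a block's transactions carry, then prices are independent of the objects used. The scheduler may reorder the block with unlimited compute (Theorem 1). We keep the first part of the proof in [5] and replace its prediction lemma and budget argument by the observation above.
2. A deterministic scheduler that may discard transactions, and learns about code only by running it, can remove both risks only by pre-executing every scheduled transaction whose price depends on its objects (Theorem 2).
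3. The P-completeness of object usage [5, Theorem 2] follows directly from the definition of P, under the usual simulation assumptions (Theorem 3). Theorems 1 and 2 do not use it.

**Outline.** Section 2 covers related work and Section 3 fixes the model. Section 4 contains the proofs, and Section 5 discusses their scope.

## 2 Related Work

**Fees under Contingency.** The model, the two risks, the impossibility statement and Equation (1) below are due to Wadhwa et al. [5]. Theirs is the only earlier proof we know. Our program abstracts their example of a swap that stops after reading an oracle. Heimbach et al. [4] measure how often real executions vary with the state.

**Gas Computation in Parallel Settings.** Acilan et al. [1] price transactions by the compute times and object sets declared in a block, and we follow this convention. They also prove an impossibility with an exception for constant mechanisms, for a different pair of properties.

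**Conditional Transactions.** Yaish et al. [6] use transactions that branch on their execution context for denial-of-service attacks. Amores-Sesar et al. [2] use transactions that look expensive but run cheaply to prove lower bounds when the proposer lacks the current state. Like us, they need only conditionals. In our setting the scheduler knows the state.

**Complexity.** Theorem 2 uses the standard adversary argument of changing a part of the input that was never queried. Theorem 3 applies the textbook generic reduction [3] directly to transactions.

## 3 Model

We use the model of [5] and make explicit the conventions that our proofs need.

**Transactions.** A transaction consists of deterministic instructions and a *declaration* $(t,g,R,W)$, which gives its compute, bid, read set and write set. Let $D=R\cup W$. An execution accesses a nonempty *used set* $U\subseteq D$. Two transactions *conflict* if the write set of one meets the declared set of the other.

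**Schedules and Contingency.** A schedule $\mathcal S=(tx_1,\dots,tx_k)$ runs from an initial state $s$, in which object $o$ has value $s(o)$. A transaction is *contingent* if two prefixes of possible transactions, run from $s$, lead it to different used sets. In particular, a contingent transaction has $|D|\ge2$.

**Prices.** Let $F_i(X)$ be the fee that $tx_i$ would pay if it declared and used exactly $X$. Its *attainable* and *user-ideal* fees are

$$f_{\rm att}=F_i(D_i),\qquad f_{\rm ui}=F_i(U_i).$$

The function $F_i$ may depend on $s$ and on the whole list of declarations, and hence on any position or makespan computed from them. It does not depend on instructions. This covers the Shapley, time-proportional, weighted-area and object-weighted prices of [1, 5].

We call $F_i$ *constant* if $F_i(X)=F_i(D_i)$ for every nonempty $X\subseteq D_i$, that is, if the fee is independent of the objects used.

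**Risks.** The actual payment $f_{\rm act}$ is arbitrary and may be set after execution. The user and scheduler risks are $\mathrm{UR}=f_{\rm act}-f_{\rm ui}$ and $\mathrm{SR}=f_{\rm att}-f_{\rm act}$. If both vanish for $tx_i$, then

$$F_i(U_i)=f_{\rm act}=F_i(D_i).\tag{1}$$

**Example 1 (Running Example: Two Limit Orders).** We adapt the swap of [5]. Bob and Carol each declare an oracle, a shared pool and a balance, priced at $1$, $3$ and $1$. Each trades only if the oracle has moved. Neither moves it, so in both orders they use only the oracle. Each has $f_{\rm ui}=1$ and $f_{\rm att}=5$, and no payment equals both.

### 3.1 Adversarial Model

The guarantee in [5] ranges over all possible transactions. We need only the following ones, where $o\in X\subseteq D$ and $v$ is a value.

> $\mathsf{Wait}(o,v,X)$: Read $o$. If its value is $v$, access exactly $X$. Otherwise, access all of $D$. Every write stores back the value it found.

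We assume that the declared compute suffices for this one comparison and the declared accesses, and we pad both branches to $t$ units. We also assume that every object can be changed by some possible transaction. Thus, if $X\ne D$ and some prefix leaves $o$ at $v$, then $\mathsf{Wait}(o,v,X)$ is contingent: extending that prefix by a change to $o$ turns the used set from $X$ into $D$.

## 4 Contingent Transactions

### 4.1 User Risk and Scheduler Risk

Let $\mathcal S$ contain two conflicting contingent transactions. A *variant* of $\mathcal S$ has the same list of declarations, possibly with other instructions, and still contains two conflicting contingent transactions. It has the same prices as $\mathcal S$. We allow the scheduler to execute it in any order at those prices.

**Theorem 1 (Risk Impossibility).** *Fix a state $s$ and a schedule $\mathcal S$ containing two conflicting contingent transactions, with prices as in Section 3. Suppose that for every variant of $\mathcal S$, some execution order and some payments give $\mathrm{UR}=\mathrm{SR}=0$ for all its transactions. Then every $F_i$ is constant.*

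*Proof.* For each $i$, choose any nonempty $X_i\subseteq D_i$, proper unless $|D_i|=1$, and an object $o_i\in X_i$. Give $tx_i$ the instructions $\mathsf{Wait}(o_i,s(o_i),X_i)$. This is a variant, since conflicts are unchanged and every transaction with $|D_i|\ge2$ is now contingent.

No transaction changes the state, so in every order $tx_i$ uses exactly $X_i$. Hence (1) gives $F_i(X_i)=F_i(D_i)$. As $X_i$ was arbitrary, $F_i$ is constant. ∎

This proves [5, Theorem 1]. Zero risk on such a schedule for all transaction and state inputs includes zero risk on its variants at $s$. The proof covers every order, so it does not matter whether the scheduler has $G$ units of compute or more, or whether it can read the instructions. The converse also holds: if $F_i$ is constant, charging that constant removes both risks.

**Remark 1 (More General Prices).** Our convention on prices serves only to identify $F_i$ before and after the instructions are replaced. Prices might instead be recomputed after reordering, or depend on anything else. The same proof then shows that, in the execution the scheduler selects, using $X_i$ is priced the same as using all of $D_i$.

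### 4.2 Schedulers That Discard Transactions

Theorem 1 concerns a schedule with given members. A scheduler might instead decide which transactions to include after testing them. The budget $G$ matters here, and the same program shows how.

A *screening scheduler* is a deterministic algorithm that receives $s$ and the declarations of a set of candidates. It may execute any candidate on any state, at a cost of that candidate's compute $t$, and has no other access to instructions. It outputs a schedule of some of the candidates. We call it *risk-free* if, on every input where its output contains two conflicting contingent transactions, some payments give $\mathrm{UR}=\mathrm{SR}=0$ for all scheduled transactions.

**Theorem 2 (Pre-execution or Constant Prices).** *Suppose a risk-free screening scheduler outputs a schedule $\mathcal S$ containing two conflicting contingent transactions, with prices as in Section 3. Then it has executed every $tx_i\in\mathcal S$ for which $F_i$ is not constant. If its budget is $G$, these transactions have total compute at most $G$.*

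*Proof.* Suppose $tx_i\in\mathcal S$ was not executed. Take any nonempty $X\subsetneq D_i$ and any $o\in X$, and let $v$ be the value of $o$ when $tx_i$ starts in $\mathcal S$. Give $tx_i$ the instructions $\mathsf{Wait}(o,v,X)$.

The scheduler sees no difference, so it outputs the same schedule. The new $tx_i$ is contingent, so this schedule still contains two conflicting contingent transactions. The prefix before $tx_i$ is unchanged, so $tx_i$ uses exactly $X$, and (1) gives $F_i(X)=F_i(D_i)$. Thus $F_i$ is constant. The last claim follows by adding up the costs of execution. ∎

This is the alternative between pre-execution and constant fees announced in the introduction of [5]. If executing the whole schedule exceeds the budget, as in their accounting, then some scheduled transaction must have a constant price.

**Example 2 (Screening a Small Block).** Once discarding is allowed, we cannot conclude that *all* prices are constant. Consider a scheduler that executes candidates in sequence, spending at most $G/2$. It keeps those that use all their declared objects and rolls back the others. Its output admits zero risk under any prices, and may contain two cheap conflicting contingent transactions that both run in full.

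Hence [5, Theorem 1] cannot be read as forcing constant fees on every risk-free scheduler that *sometimes* includes such a pair. That conclusion holds when the schedule's members are given, as in Theorem 1.

### 4.3 Computational Impossibility

Wadhwa et al. complement their theorem with the *Object Usage Decision Problem* (OUDP). An instance is $(o,tx,s,G)$ with $G$ in unary, and it asks whether $tx$, run on $s$, accesses $o$ within $G$ gas. Their hardness proof passes through a universal machine and the Generic Machine Simulation Problem. Both can be skipped.

**Theorem 3 (P-completeness of OUDP [5]).** *Assume that the virtual machine can simulate Turing machines with polynomial gas overhead, and can itself be simulated in time polynomial in its input and gas. Then OUDP is P-complete under logspace reductions.*

*Proof.* Running $tx$ for $G$ gas takes polynomial time, since $G$ is unary.

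For hardness, let $L$ be decided by a polynomial-time machine $M$. Let $tx_M$ read a string $x$ from the state, run $M$ on it, and access an otherwise unused object $o$ exactly when $M$ accepts. This takes less than $q(|x|)$ gas for some integer polynomial $q$, and $tx_M$ declares that bound. Let $s_x$ be the state holding $x$. Then $x\in L$ if and only if $(o,tx_M,s_x,1^{q(|x|)})$ is a yes-instance. Producing this instance requires only copying $x$ and counting to $q(|x|)$, which takes logarithmic space. ∎

## 5 Conclusion and Discussions

For a block with given members, the tension between user and scheduler risk comes from under-execution that no ordering can prevent. One conditional exhibits it. Limits on computation become relevant when the scheduler tests transactions in order to exclude them.

**On Conflicts.** Our waiting transactions under-execute even when run alone. With a conflict, the problem persists when each transaction runs in full on the initial state. Take $X\subsetneq D$ and $o\in X\cap W$, and submit two copies of the familiar test-and-set program: if $o$ has its initial value, change it and access $D$; otherwise access $X$. Alone, each copy uses $D$. In either order the second copy uses $X$, so its two risks sum to $F(D)-F(X)$, where $F$ is its price function.

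**On Constant Fees.** Constancy refers to objects only, and different transactions may pay different amounts. For example, the price $F_i(X)=g_it_i$ removes both risks.

## Ethical Considerations

This work reproves known limitations in an abstract model. It involves no live systems or user data.

## Open Science

All proofs appear in the text. There is no accompanying code or data.

## References

[1] Bahar Acilan, Andrei Constantinescu, Lioba Heimbach, and Roger Wattenhofer. Transaction fee market design for parallel execution. In *Advances in Financial Technologies (AFT 2025)*, LIPIcs 354, article 23. arXiv:2502.11964.

[2] Ignacio Amores-Sesar, Mirza Ahad Baig, Seth Gilbert, Ray Neiheiser, and Michelle X. Yeo. The tragedy of chain commons. arXiv:2602.20341, 2026.

[3] Raymond Greenlaw, H. James Hoover, and Walter L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

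[4] Lioba Heimbach, Kushal Babel, and Jason Milionis. EVM workloads in the wild: Evidence for multi-dimensional gas metering, state growth, delayed execution, and parallelism. arXiv:2606.19869, 2026.

[5] Sarisht Wadhwa, Aviv Yaish, Fan Zhang, and Kartik Nayak. Perils of parallelism: Transaction fee mechanisms under execution uncertainty. arXiv:2604.04193, 2026.

[6] Aviv Yaish, Kaihua Qin, Liyi Zhou, Aviv Zohar, and Arthur Gervais. Speculative denial-of-service attacks in Ethereum. In *33rd USENIX Security Symposium*, pages 3531–3548, 2024.
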